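# Sensorless Stabilization of Axon Length by Periodic Dosing at the Soma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered designs for axon growth give each neuron its own sensor and input, whereas a time-sliced drug reaches many neurons at once. We ask whether a repeated list of doses, applied without measurements, can stabilize a length that is unstable under constant dosing. For the tubulin model with the soma concentration as input, it can, up to a small ripple. For all parameters, a tip oscillation of amplitude $\delta$ and sufficiently high frequency $\omega$ is locally exponentially stable if $\delta^2\omega^{5/2}$ is fixed above an explicit threshold, and unstable below it. This input may change sign. Positive inputs suffice when the Péclet number $a$ is small, degradation is proportional to $a$, and the other dimensionless constants are fixed. Two alternating doses, with any fixed slice length, then attract all axons whose lengths lie in a prescribed interval and whose concentrations start near equilibrium. In this regime, for an unstable target, the least ripple compatible with stability and nonnegative concentration, over all periodic inputs, is asymptotic to $C\sqrt a\,(\log 1/a)^{-5/2}$ with an explicit $C$.

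## I. Introduction

An axon grows by assembling tubulin that is made in the soma and carried to the growth cone. Diehl, Henningsson, Heyden and Perna [1] describe this process by a moving boundary PDE coupled to two ODEs. Their simulations indicate that when a constant soma concentration supports two steady lengths, the shorter one is unstable.

Demir, Koga and Krstic stabilized the model locally by backstepping, with state feedback [2], output feedback [3] and event triggering [4]. Demir, Diagne and Krstic [5] adapted the trigger to time-sliced actuators, motivated by drug therapies, and closed by pointing to the large number of neurons involved. A drug, however, is shared by those neurons. We show that no controller whose input stays near the steady value can hold even two identical neurons at an unstable length. This raises a question: can the time slicing itself stabilize them?

Stabilization by oscillation goes back to Kapitza's pendulum [6]. It was developed as vibrational control in [7], and oscillating boundary data for parabolic equations on fixed domains are studied in [8], [9]. An oscillating Stefan interface serves as a probing signal inside a feedback loop in [10]. Self-generated chemical oscillations regulate axon length in the different, delay-based model of [11]. Our input is built by series motion planning, as in [12]. The signed quadratic term that we exploit resembles those that obstruct controllability in [13].

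We prove three results, all for the soma concentration input.

1. Every target length can be stabilized locally, with arbitrarily small ripple and no sensor, if the sign of the input is free. We find the exact high-frequency threshold (Theorem 1).
2. For weak transport and degradation, two alternating positive doses attract a prescribed interval of lengths, from concentrations near equilibrium (Theorem 2).
3. In that regime we find the asymptotically least ripple, with its constant, over all periodic inputs that keep the concentration nonnegative (Theorem 3).

The designs in [2]–[5] need measurements and an initial length near the target. We know of no earlier sensorless stabilization result or ripple bound for this model.

Section II presents the model and the obstruction to common feedback. Sections III–V prove the three theorems, and Section VI evaluates the constants.

## II. Axon Growth Under a Common Input

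### A. The moving boundary model

We measure length, time and concentration in units of $l_s$, $l_s^2/D$ and $c_\infty$. Here $l_s$ is the target length, $D$ is the diffusivity, and $c_\infty$ is the equilibrium cone concentration. The model of [1] becomes
$$
\begin{aligned}
&c_t=c_{xx}-ac_x-gc,\qquad c(0,t)=u(t),\qquad c(l(t),t)=c_c(t),\\
&b\dot c_c=(a-gb)c_c-c_x(l,t)-(c_c+\rho)\dot l,\qquad \dot l=r(c_c-1).
\end{aligned}\tag{1}
$$
The target is $l=1$. The constants $a,g\ge0$ are the scaled transport speed and degradation rate. In the notation of [5], the other three are $b=l_c/l_s$, $r=r_gc_\infty l_s/D$ and $\rho=\tilde r_gl_c/(r_gc_\infty)$, all positive.

*Remark 1:* Our input is that of [1], while [5] prescribes a combination of $c_x(0,t)$ and $c(0,t)$. Sharing one of these inputs among neurons differs from sharing the other, and we make no claim about the latter.

Let $N(x,t)=\int_x^{l}c\,dx+bc_c$ be the free tubulin beyond $x$. Then (1) is equivalent to
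$$
N_t=N_{xx}-aN_x-gN-\rho\dot l,\quad N_x(0)=-u,\quad (N+bN_x)(l)=0,\quad \dot l=r\big(N(l)/b-1\big).\tag{2}
$$
The state is $(M,l)\in H^1(0,1)\times\mathbb R$, where $M(\xi,t)=N(l(t)\xi,t)$. This measures $c$ in $L^2$, together with $c_c$ and $l$, as in [5]. Solutions on $[0,T]$ have $M\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and $0<l\in H^1(0,T)$. Inputs lie in $H^{1/4}(0,T)$, which contains the step functions.

***Lemma 1:*** Solutions are unique. If one exists on $[0,T]$, then solutions exist for all nearby initial states, inputs and physical constants, and depend smoothly on them.

*Proof:* The equations for $M$ are
$$M_t=l^{-2}M_{\xi\xi}+l^{-1}(\xi\dot l-a)M_\xi-gM-\rho\dot l,\quad M_\xi(0)=-lu,\quad bM_\xi(1)=-lM(1).$$
Together with the ODE and the initial conditions, they define a smooth map on the solution space. The operator
$$M\mapsto\big(M_t-l^{-2}M_{\xi\xi},\,M_\xi(0),\,M_\xi(1),\,M|_{t=0}\big)$$
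is an isomorphism onto $L^2\times(H^{1/4})^2\times H^1$, by [14, Ch. 4] after a change of time. The derivative of the full map is therefore a triangular isomorphism plus a compact operator. The $L^2$ energy estimate and Gronwall's inequality show that it is injective, and also give uniqueness. The implicit function theorem applies. ∎

***Definition 1:*** A periodic solution is *stable* if the derivative of its period map, with the input held fixed, has spectral radius below one. It is *unstable* if this radius exceeds one. Its *ripple* is $\max_t|l(t)-1|$. An input is *time-sliced* if it is periodic and constant on each interval $[jh,(j+1)h)$.

*Remark 2:* Near a stable solution, the period map is a contraction in an equivalent norm, so the solution is locally exponentially stable. By Lemma 1, the contraction persists under small changes of the constants and the input. The zero-order hold of a smooth $T$-periodic input, with $T/h\in\mathbb N$, is such a change for small $h$: it converges in $L^2$ with bounded variation, hence in $H^{1/4}$.

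### B. Steady states and a balance law

Set $\gamma=g+a^2/4$ and
$$\Psi(x;s)=e^{-ax/2}\frac{\sinh(x\sqrt{s+\gamma})}{\sqrt{s+\gamma}},\qquad m(s)=\frac{\Psi(1;s)}{\Psi'(1;s)}.$$
Then $\Psi''+a\Psi'=(s+g)\Psi$, $\Psi(0)=0$ and $\Psi'(0)=1$. The tip equations read
$$c_c=1+\dot l/r,\qquad c_x(l,t)=(a-\dot l)c_c-F,\qquad F:=\tfrac br\ddot l+gbc_c+\rho\dot l.\tag{3}$$
Integration by parts gives
$$(\partial_t-s)\int_0^lc\Psi\,dx=u-F\Psi(l;s)-c_c\Psi'(l;s).\tag{4}$$
Thus the constant input that sustains the length $l$ is $v(l)=\Psi'(l;0)+gb\Psi(l;0)$. Define
$$k_*=-v'(1)/\Psi'(1;0)=a-gb-g\,m(0).$$
For $s=0$, identity (4) rearranges to
$$\dot Q=u-v(l)+\frac br\Psi'(l;0)\,\dot l^{\,2},\qquad Q=\int_0^l\Big[(N-b)\Psi'+\rho\Psi+\frac vr\Big]dx.\tag{5}$$
This is the mechanism behind our results. Tip motion in either direction acts as extra supply. A longer axon feels an oscillating dose more weakly, so it receives less of this supply.

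### C. Linearization and the limits of common feedback

The variations $e$ of $N$ and $z$ of $l$ satisfy
$$
\begin{aligned}
&e_t=e_{xx}-ae_x-ge-\rho\dot z,\qquad e_x(0)=0,\\
&(e+be_x)(l)=wz,\qquad b\dot z=r\big(e(l)-c_cz\big),
\end{aligned}\tag{6}
$$
where $w=c_c+bc_x(l,t)$. By (3), the coefficients depend on $l(\cdot)$ alone.

The variation of $M$ is $e+xN_xz/l$. Along a periodic solution this change of variable costs no regularity. Indeed, $N$ is smooth for $x>0$, while $xN_x$ vanishes at $x=0$ and solves a parabolic equation with the $L^2$ source $aN_x-2N_{xx}$. Nonzero eigenvalues $e^{\lambda T}$ of the linearized period map therefore correspond to *Floquet solutions* of (6), that is, $e^{\lambda t}$ times a periodic function. For a smooth periodic solution the linearized map is compact, so these decide stability.

If $f_x(0)=0$ and $(f+bf_x)(l)=0$, integration by parts gives
$$\frac d{dt}\Big(\|f_x\|^2+b|f_x(l)|^2\Big)=-2\operatorname{Re}\int_0^l\bar f_{xx}f_t\,dx-\dot l\,|f_x(l)|^2.\tag{7}$$
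At a steady state with $a=g=0$, the function $f=e-z$ satisfies these boundary conditions and
$$f_t=f_{xx}-\beta f(l,t),\qquad\beta=r(1+\rho)/b.\tag{8}$$
The right side of (7) is then $-2\|f_{xx}\|^2-2\beta b|f_x(l)|^2$. Hence (8) is exponentially stable in $H^1$.

***Lemma 2:*** Let
$$\Delta(s)=\big[(s+g)(1+bs/r)+\rho s\big]m(s)+s/r+gb-a.$$
In $\operatorname{Re}s\ge0$, the function $\Delta+k$ has no zero if $k>k_*$. If $k<k_*$, its only zero there is real and positive. Moreover, $\Delta(s)\sim(b/r)s^{3/2}$ at infinity, and the eigenvalues of the steady state $l=1$ in this half-plane are the zeros of $\Delta$.

*Proof:* Expand $\Psi$ in the eigenfunctions of $-(e^{ax}\phi')'=\mu e^{ax}\phi$, $\phi(0)=\phi'(1)=0$. This gives $m(s)=\sum_j\alpha_j/(s+g+\mu_j)$ with $\alpha_j,\mu_j>0$.

For $s$ in the closed first quadrant, the numbers $(s+g)/(s+g+\mu_j)$, $s/(s+g+\mu_j)$ and $1+bs/r$ lie in that quadrant too. Hence $\operatorname{Im}\Delta\ge\operatorname{Im}s/r$. On $[0,\infty)$, $\Delta$ increases strictly from $-k_*$. The asymptotics follow from $m(s)\sim s^{-1/2}$.

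Finally, the variation $z=e^{st}$ determines that of $c$ through the Cauchy data (3). By (4), it requires the input variation $\Psi'(1;s)\Delta(s)e^{st}$. ∎

***Proposition 1:*** Let $k_*>0$. There is $\eta>0$ such that every neighborhood of the steady state contains two initial states with the following property. Under any common input with $\sup_j\|u-v(1)\|_{H^{1/4}(j,j+1)}\le\eta$, one of the two solutions leaves the $\eta$-ball around the steady state.

*Proof:* By Lemma 2, the linearized time-one map $\mathcal A$ is hyperbolic with a nontrivial unstable subspace. Choose an adapted norm $\max(\|y_u\|,\|y_s\|)$ and $\kappa>0$ with $\|\mathcal Ay_u\|\ge(1+3\kappa)\|y_u\|$ and $\|\mathcal Ay_s\|\le\|y_s\|$.

If $\eta$ is small and both solutions stay in the ball, Lemma 1 shows that their difference obeys $y^{j+1}=(\mathcal A+\mathcal B_j)y^j$ with $\|\mathcal B_j\|\le\kappa$. The cone $\|y_s\|\le\|y_u\|$ is invariant, and its vectors grow by a factor of at least $1+2\kappa$ per step. An initial difference in this cone gives a contradiction. ∎

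## III. Stabilization by High-Frequency Dosing

For periodic functions, $\langle\cdot\rangle$ denotes the mean and a subscript $n$ denotes the $n$th Fourier coefficient.

### A. Design of the input

We prescribe $l(t)=1+\delta\sin\omega t$ with $0\le\delta<1$, and define $c_c$ and $F$ by (3). With $P_j(y)=e^{-ay/2}y^{2j+1}/(2j+1)!$, set
$$c(x,t)=\sum_{j\ge0}(\partial_t+\gamma)^j\big[F(t)P_j(l(t)-x)+c_c(t)P_j'(l(t)-x)\big],\qquad u(t)=c(0,t).\tag{9}$$

***Lemma 3:*** Formula (9) gives a smooth periodic solution of (1). If $a,g\to0$, $\omega\to\infty$ and $\tau:=\delta\omega^2e^{\sqrt{\omega/2}}\to0$, with $b,r,\rho$ fixed, then $c\to1$ uniformly on $0\le x\le l(t)$.

*Proof:* By Cauchy's estimates, the $j$th term is $O(C^jj!/(2j)!)$ on compact subsets of $\mathbb C^2$. The PDE follows from $P_j''+aP_j'-gP_j=P_{j-1}-\gamma P_j$, with $P_{-1}=0$. At $x=l(t)$, only $j=0$ contributes to $c$ and only $j=0,1$ contribute to $c_x$. These terms give (3).

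Since $\Psi(y;s)=\sum_j(s+\gamma)^jP_j(y)$,
$$c_n(x)=\big\langle e^{-in\omega t}\big[F\Psi(l-x;in\omega)+c_c\Psi'(l-x;in\omega)\big]\big\rangle.$$
The coefficient with $n=0$ tends to $1$. For $n\ne0$, shift the integration to $\omega\operatorname{Im}t=\operatorname{sgn}(n)\log(\delta\omega^2)$. On this line $|l-1|\le\omega^{-2}$, and $F$ and $c_c$ are bounded. Therefore
$$|c_n(x)|\le C(\delta\omega^2)^{|n|}e^{\sqrt{|n|\omega/2}+|n|}\le C(e\tau)^{|n|}.\qquad∎$$

### B. The stability threshold

***Theorem 1:*** Fix $a,g\ge0$, $b,r,\rho>0$ and $k\ge0$. Choose $\delta$ so that
$$\frac{b}{\sqrt2\,r}\,\delta^2\omega^{5/2}=k.$$
For all sufficiently large $\omega$, the solution (9) is stable if $k>k_*$ and unstable if $k<k_*$.

*Proof:* Consider a nontrivial Floquet solution $e(l\xi,t)=e^{\lambda t}E(\xi,t)$, $z=e^{\lambda t}p(t)$, with $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\omega/2$. Write
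$$\mathcal D=\partial_t+\lambda,\qquad s_n=\lambda+in\omega,\qquad\Lambda_n=1+|s_n|,\qquad\tilde p=p-p_0.$$
Norms in time are root mean squares. All estimates are uniform in $\lambda$ and for bounded $k$. We have $\Lambda_n\ge\omega/2$ for $n\ne0$, and
$$\delta\lesssim\omega^{-5/4},\qquad|\dot l|\lesssim\omega^{-1/4},\qquad|\ddot l|+|w|\lesssim\omega^{3/4},\qquad|\langle w/l\rangle|\lesssim1.$$
The last bound uses $\langle\ddot l/l\rangle=\langle\dot l^2/l^2\rangle$.

*Step 1: a priori bounds.* System (6) gives
$$\mathcal DE-E_{\xi\xi}+aE_\xi+gE=\partial_\xi f^1+f^2-\rho\mathcal Dp,$$
where $E_\xi+f^1$ equals $0$ at $\xi=0$ and $f^3-E/b$ at $\xi=1$, and
$$f^1=(l^{-2}-1)E_\xi,\qquad f^2=\frac{\xi\dot l+a(l-1)}{l}E_\xi,\qquad f^3=\frac{(l-1)E(1)+wp}{bl}.$$
Put $\mathcal E_n^2=\Lambda_n\|E_n\|^2+\|E_n'\|^2$, so that $|E_n(1)|\lesssim\Lambda_n^{-1/4}\mathcal E_n$. Test the $n$th Fourier coefficient of the equation with $e^{-a\xi}\bar E_n$. The resulting quadratic form is
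$$\int_0^1e^{-a\xi}\big[(s_n+g)|E_n|^2+|E_n'|^2\big]d\xi+e^{-a}|E_n(1)|^2/b.$$
Its modulus is at least a constant times $\mathcal E_n^2$, because $\operatorname{Re}s_n\ge0$. Hence
$$\mathcal E_n\lesssim\|f^1_n\|+\|f^2_n\|+\Lambda_n^{1/2}|p_n|+\Lambda_n^{-1/4}|f^3_n|.$$
Let $\mathcal E^2=\sum_n\mathcal E_n^2$ and $\mathcal P^2=\sum_{n\ne0}\Lambda_n^2|p_n|^2$, and note that $\|\tilde p\|\lesssim\mathcal P/\omega$. Sum the squares and absorb the terms of size $\omega^{-1/4}\mathcal E$. This yields
$$\mathcal E\lesssim(\omega+\Lambda_0)^{1/2}|p_0|+\omega^{-1/4}\mathcal P.$$
The ODE in (6) reads $(bs_n+r)p_n=rE_n(1)-(\dot lp)_n$. It gives
$$\mathcal P\lesssim\omega^{-1/4}(\mathcal E+|p_0|),\qquad\Lambda_0|p_0|\lesssim\Lambda_0^{-1/4}\mathcal E+\omega^{-5/4}\mathcal P.$$
Thus $\mathcal E\lesssim(\omega+\Lambda_0)^{1/2}|p_0|$. In particular $p_0\neq0$, and we normalize $p_0=1$. The bound on $\Lambda_0|p_0|$ first excludes $\Lambda_0\ge\omega$, and then we obtain
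$$\Lambda_0\lesssim\omega^{2/5},\qquad\|\mathcal D\tilde p\|\lesssim\omega^{1/4},\qquad\|\tilde p\|\lesssim\omega^{-3/4}.\tag{10}$$

*Step 2: the first harmonics.* Linearize (4) with $s=s_n$, multiply by $e^{-s_nt}$, and average. With $\psi_j(t)=\Psi^{(j)}(l(t);s_n)/\Psi'(1;s_n)$, the result is
$$\Big\langle e^{-in\omega t}\Big[\big(\tfrac br\mathcal D^2p+(\tfrac{gb}r+\rho)\mathcal Dp\big)\psi_0+\big(\tfrac1r\mathcal Dp+Fp\big)\psi_1+c_cp\,\psi_2\Big]\Big\rangle=0.\tag{11}$$
For $|n|\le1$, the formula for $\Psi$ gives $|\psi_j|\lesssim\Lambda_n^{(j-1)/2}$, and $\psi_j$ differs from its value at $l=1$ by $O(\delta\Lambda_n^{j/2})$. For $j=0,1,2$, those values are $m(s_n)$, $1$ and $(s_n+g)m(s_n)-a$. Also $\dot\psi_j=\dot l\psi_{j+1}$.

Take $n=\pm1$. One integration by parts bounds the contribution of $(\psi_0-m)\mathcal D^2p$ by $C\delta\omega\|\mathcal Dp\|\lesssim\omega^{3/20}$. By (10), $\|Fp\psi_1-\frac br\ddot l\|\lesssim1$, and the terms containing $\mathcal Dp$ or $\psi_2$ are $O(\omega^{1/2})$. Hence
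$$s_n^2m(s_n)p_n-\omega^2l_n=O(\omega^{1/2}).$$
Since $s_n\sim in\omega$, we get $p_n=-\sqrt{in\omega}\,l_n+o(\omega^{-3/4})$. Consequently
$$\frac{2b}r\langle\ddot l\tilde p\rangle=\frac{2b}r\cdot\frac{\delta^2\omega^2}4\sqrt{2\omega}+o(1)=k+o(1).\tag{12}$$

*Step 3: the mean.* Take $n=0$ in (11) and split $p=1+\tilde p$. The constant part contributes $\Delta(\lambda)+o(\Lambda_0^{3/2})$, because $\delta\Lambda_0^{1/2}\to0$ and $\langle\ddot l\psi_1\rangle=-\langle\dot l^2\psi_2\rangle$.

For the other part, $(\lambda-\partial_t)^2(\psi_0-m)=\ddot l+O(\omega^{3/20})$. Therefore
$$\langle\psi_0\mathcal D^2\tilde p\rangle=\langle\ddot l\tilde p\rangle+o(1),\qquad\langle F\tilde p\,\psi_1\rangle=\tfrac br\langle\ddot l\tilde p\rangle+o(1).$$
Since $\mathcal D\tilde p$ has mean zero, the remaining terms are $O\big((\omega^{1/4}\delta+\omega^{-3/4})\Lambda_0^{1/2}\big)=o(1)$. With (12), this proves
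$$\Delta(\lambda)+k=o(\Lambda_0^{3/2}).\tag{13}$$

*Step 4: conclusion.* If $k>k_*$, Lemma 2 gives $|\Delta(\lambda)+k|\gtrsim\Lambda_0^{3/2}$. This contradicts (13), so the solution is stable.

If $k<k_*$, the same argument excludes $\operatorname{Re}\lambda=0$, uniformly for all $k'\in[0,k]$ in place of $k$. For fixed large $\omega$, the linearized period maps are compact and depend continuously on $k'$. The number of their eigenvalues outside the unit circle is therefore constant. By Lemma 2, it is positive at $k'=0$. ∎

Theorem 1 and Remark 2 give the following.

***Corollary 1:*** For any physical constants, target length and tolerance, there is one time-sliced input, possibly changing sign, with the following property. Every neuron with sufficiently close constants has a stable periodic solution whose ripple is within the tolerance. These solutions attract a common open set of initial states.

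## IV. Two-Level Positive Dosing

From now on $b,r,\rho>0$ and $\vartheta\ge0$ are fixed, $g=\vartheta a$, and $\varepsilon=\sqrt a$ is small. Define
$$\sigma(s)=bs+r(1+\rho),\qquad V(y;s)=\cosh(y\sqrt s)+\sigma(s)\frac{\sinh(y\sqrt s)}{\sqrt s}.$$
For $a=g=0$, the transfer function from $u$ to $\dot l$ at the steady length $y$ is $r/V(y;s)$. Since $V''=sV$, $V(0)=1$ and $V'(0)=\sigma$,
$$\tfrac12\partial_y|V|^2=\operatorname{Re}(V'\bar V)=r(1+\rho)+\int_0^y|V'|^2>0\qquad(s\in i\mathbb R).\tag{14}$$

***Theorem 2:*** Fix any $h>0$ and $0<l_-<1<l_+$. There are $A,\eta>0$ and $B\in\mathbb R$ such that, for all small $a>0$, the positive input
$$u(t)=1+Ba+(-1)^jA\sqrt a,\qquad jh\le t<(j+1)h,$$
has a stable $2h$-periodic solution with ripple $O(\sqrt a)$. It attracts, exponentially, every initial state with
$$l(0)\in[l_-,l_+],\qquad\|c(\cdot,0)-1\|_{L^2}+|c_c(0)-1|\le\eta.$$
If such a state has nonnegative concentration, the concentration stays nonnegative.

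*Proof:* Let $I\subset(0,\infty)$ be a compact interval containing $[l_-,l_+]$ in its interior. Set
$$\varphi(y)=B+y-\vartheta\Big(by+\frac{y^2}2\Big)+brA^2\sum_{n\in2\mathbb Z+1}\frac{4}{\pi^2n^2\,|V(y;i\pi n/h)|^2}.$$
By (14), the sum has a negative derivative. Choose $A$ so that $\varphi'<0$ on $I$, and then $B$ so that $\varphi(1)=0$.

Let $W=M-l(1-\xi)-b$. For $\varepsilon=0$, the states with $W=0$ are equilibria, and on them $Q=Q_0(l):=(1+\rho)l^2/2+l/r$. Hence $(Q,W)$ are smooth coordinates near these states. Write $y=Q_0^{-1}(Q)$.

Let $T$ be a multiple of $2h$. By Lemma 1 and (5), the time-$T$ map is smooth in $(Q,W,\varepsilon)$ and has the form
$$
\begin{aligned}
Q^+&=Q+\int_0^T\big[\varepsilon^2B+1-v(l)+\tfrac br\Psi'(l;0)\dot l^2\big]dt=Q+O_2,\\
W^+&=\mathcal L(y)W+\varepsilon W_1(y)+O_2.
\end{aligned}\tag{15}
$$
Here $O_2$ denotes smooth terms vanishing to second order at $(W,\varepsilon)=0$, and $\mathcal L(y)$ is the time-$T$ map of (8). Fix $T$ so that $\|\mathcal L\|\le1/4$ on $I$.

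Put $Z=W/\varepsilon-(1-\mathcal L(y))^{-1}W_1(y)$. On bounded sets of $Z$, (15) becomes
$$Q^+=Q+\varepsilon^2\Phi(Q,Z,\varepsilon),\qquad Z^+=\mathcal L(y)Z+\varepsilon\Gamma(Q,Z,\varepsilon),$$
with $\Phi$ and $\Gamma$ bounded in $C^2$. At $Z=0$, the limit of $\dot l/\varepsilon$ is the periodic response of $r/V$ to the square wave of amplitude $A$. Also $v(l)=1-al+g(bl+l^2/2)+O(a^2)$. Parseval's identity therefore gives $\Phi(Q,0,0)=T\varphi(y)$.

For a large fixed $C_0$, the convex set $\{y\in I,\ \|Z\|\le C_0\varepsilon\}$ is invariant, since $\varphi$ points inward at the ends of $I$. On this set, for some $\kappa>0$,
$$|\partial_QQ^+|\le1-\kappa\varepsilon^2,\quad\|\partial_ZQ^+\|\lesssim\varepsilon^2,\quad\|\partial_QZ^+\|\lesssim\varepsilon,\quad\|\partial_ZZ^+\|\le\tfrac12.$$
The map is thus a contraction in the norm $|Q|+\varepsilon^{3/2}\|Z\|$. Its fixed point satisfies $\varphi(y)=O(\varepsilon)$, so $l=1+O(\varepsilon)$.

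For the stated initial data and small $\eta$, (15) gives
$$\|W^+\|\le\tfrac12\|W\|+C\varepsilon,\qquad|Q^+-Q|\le C(\|W\|+\varepsilon)^2.$$
After $O(\log1/\varepsilon)$ steps $Z$ is bounded, and after $O(\log1/\varepsilon)$ more we have $\|Z\|\le C_0\varepsilon$. Meanwhile $Q$ moves by $O(\eta^2+\varepsilon^2\log1/\varepsilon)$, so $y$ stays in $I$. The orbit therefore enters the invariant set.

The shift of the limiting solution by $2h$ is a $T$-periodic solution in the same basin, so the two coincide. Finally, $u$ and $c_c$ stay positive, and the maximum principle preserves $c\ge0$. ∎

## V. The Least Ripple Under Nonnegative Dosing

Higher frequencies stabilize with less ripple, but the axon attenuates them exponentially, and positivity limits their amplitude at the soma. We now find the optimal balance. The constants in this section do not depend on the period $T$. Write $\zeta=l-1$ and $\omega_n=2\pi n/T$.

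### A. The principal Floquet exponent

Let $\Theta(s)=V'(1;s)/V(1;s)$. By (14) and the formula for $V$,
$$0<\operatorname{Re}\Theta(i\omega)=\sqrt{|\omega|/2}+O(1).$$
Define the seminorm $[\zeta]^2=\sum_n\operatorname{Re}\Theta(i\omega_n)\,\omega_n^2|\zeta_n|^2$.

***Lemma 4:*** Consider a periodic solution for which $\nu=\|\zeta\|_{C^3}+\varepsilon$ is small. Then (6) has a Floquet solution with a real exponent $\lambda$ satisfying
$$(1+\rho+1/r)\,\lambda=k_*-\frac{2b}r[\zeta]^2+O(\nu^3).\tag{16}$$
Every Floquet solution that is not a multiple of it decays.

*Proof:* Seek $z=\exp\int_0^t\mu$ and $e(l\xi,t)=z(t)E(\xi,t)$. Then
$$
\begin{aligned}
&E_t=l^{-2}E_{\xi\xi}+l^{-1}(\xi\dot l-a)E_\xi-gE-\mu(E+\rho),\\
&E_\xi(0)=0,\qquad(E+bE_\xi/l)(1)=w,\qquad b\mu=r(E(1)-c_c).
\end{aligned}
$$
For $\zeta=0$ and $a=0$, a solution is $E=1$, $\mu=0$. The derivative with respect to $E$ at this point is the operator of (8), with its boundary conditions.

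This derivative is invertible on the bounded parabolic Hölder space $C^{2+\alpha,1+\alpha/2}([0,1]\times\mathbb R)$. Indeed, after lifting the boundary data, exponential stability gives exactly one bounded solution, and the local $L^p$ and Schauder estimates [15, Ch. IV] bound its Hölder norm. The implicit function theorem now gives $E=1+O(\nu)$, depending smoothly on $(\zeta,a)\in C_b^3(\mathbb R)\times\mathbb R$. By uniqueness, $E$ is $T$-periodic.

Thus $\mu=\mu^{(1)}+O(\nu^2)$, where the terms $f,\mu^{(1)}$ linear in $\zeta$ satisfy
$$f_t=f_{\xi\xi}-(1+\rho)\mu^{(1)},\quad f_\xi(0)=0,\quad rf(1)=b\mu^{(1)}+\dot\zeta,\quad rf_\xi(1)=-\mu^{(1)}-\sigma(\partial_t)\dot\zeta.$$
At $s=i\omega_n\ne0$ we have $f_n=C_n\cosh(\xi\sqrt s)-(1+\rho)\mu^{(1)}_n/s$. Eliminating $C_n$ gives $\mu^{(1)}_n=-\Theta(s)s\zeta_n$. Hence $\langle\dot l\mu\rangle=-[\zeta]^2+O(\nu^3)$.

The variation of $Q$ is $q=Gz$, with $G$ periodic and $G=1+\rho+1/r+O(\nu)$. Linearizing (5) gives
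$$\lambda=\langle\mu\rangle=\langle\dot q/q\rangle=\Big\langle G^{-1}\Big[-v'(l)+\tfrac br\Psi''\dot l^2+\tfrac{2b}r\Psi'\dot l\mu\Big]\Big\rangle.$$
Here $-v'(l)=k_*+O(\nu^3)$, $\Psi'=1+O(\nu^2)$ and $\Psi''=O(\nu^2)$. This proves (16).

For any other solution $(e,z)$ of (6), set $f=e-zE(x/l,t)$. It satisfies the boundary conditions required in (7), and
$$f_t=f_{xx}-af_x-gf-\tfrac rb(E+\rho)f(l).$$
This is an $O(\nu)$ perturbation of (8), and $\|f\|_{H^1}+|f_x(l)|\lesssim\|f_{xx}\|$. So (7) shows that $f$ decays exponentially. A nondecaying Floquet solution therefore has $f=0$, and then $\dot z=\mu z$. ∎

### B. Consequences of positivity

***Lemma 5:*** Let $a\le1$, and consider a periodic solution with $c\ge0$ and $|\zeta|\le1/4$. Then $\int_t^{t+1}u\le C$ for all $t$. Each derivative of $l$, and of $c$ on $l-1/4\le x\le l$, is bounded by a constant depending only on its order and on $b,r,\rho,\vartheta$.

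*Proof:* Take $\Psi=\Psi(\cdot\,;1)$, for which $\Psi'>0$. Let
$$J=\int_0^lN\Psi'dx=\int_0^lc\Psi\,dx+bc_c\Psi(l)\ge0.$$
By (4), $\dot J-J-u$ is a quadratic polynomial in $c_c$ with bounded coefficients and leading coefficient $br\Psi'(l)$. Hence $\dot J\ge J+u-C$. Since $J$ is periodic, integration gives
$$J(t)+\int_t^\infty e^{t-t'}u(t')\,dt'\le C.$$
As $u\ge0$, the first claim follows.

The function $N$ is nonnegative and nonincreasing in $x$, so $N(x)\Psi(x)\le J$. Thus $N$ is bounded on $x\ge1/4$, and $\dot l$ is bounded. In the variable $y=l-x\in[0,1/2]$,
$$N_t=N_{yy}+(a-\dot l)N_y-gN-\rho\dot l,\qquad N=bN_y\ \text{ at }y=0.$$
Local $L^p$ estimates bound $N$, and hence $\dot l=r(N|_{y=0}/b-1)$, in a Hölder norm. Repeated Schauder estimates [15, Ch. IV] then bound all derivatives. ∎

***Lemma 6:*** Fix $\eta\in(0,1/2)$ and put $L=\log(1/a)$. For small $a$, every periodic solution with $c\ge0$ and $|\zeta|\le\varepsilon$ satisfies $\|\zeta\|_{C^3}\lesssim\varepsilon^{0.9}$. Moreover, $\zeta=\zeta^\flat+\zeta^\sharp$, where $\zeta^\flat$ is a real $T$-periodic trigonometric polynomial with frequencies at most $(1+\eta)^3L^2/2$, and $\|\zeta^\sharp\|_{C^2}\lesssim\varepsilon^{1+\eta/2}$.

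*Proof:* The first claim follows from Lemma 5 and the Landau–Kolmogorov inequality $\|f^{(j)}\|_\infty\lesssim\|f\|_\infty^{1-j/K}\|f^{(K)}\|_\infty^{j/K}$ on $\mathbb R$.

By (3) and the PDE, the tip values of $c_x$, $c_t$, $c_{xx}$ and $c_{xt}$ are then $O(\varepsilon^{0.9})$. Let $x_1=1-\varepsilon$ and $\theta(t)=c(x_1,t)-1$. Taylor expansion from the tip, with Lemma 5 and (3), shows that
$$R^1=\dot\zeta-r\theta,\qquad R^2=c_x(x_1,t)+\sigma(\partial_t)\theta$$
are uniformly $O(\varepsilon^{1.8})$.

For $s=i\omega_n\ne0$, Green's formula on $[0,x_1]$ gives $u_n=(\Psi'+a\Psi)\theta_n-\Psi c_n'(x_1)$, with $\Psi$ evaluated at $(x_1;s)$. Therefore
$$\zeta_n=\frac r{sU}u_n+\frac{r\Psi}{sU}R^2_n+\frac1sR^1_n,\qquad U=\Psi'+(a+\sigma)\Psi.\tag{17}$$

Put $\Omega=(1+\eta)^2L^2/2$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-1-\eta,1+\eta]$. Define $\zeta^\flat$ by the Fourier multiplier $\chi(\omega/\Omega)$. Multiplying (17) by $1-\chi(\omega/\Omega)$ expresses $\zeta^\sharp$ as a sum of three convolutions on $\mathbb R$.

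For large $|\omega|$, the symbol $1/(sU)$ and its first two derivatives are $O(|\omega|^{-3/2}e^{-x_1\sqrt{|\omega|/2}})$. The first kernel is thus bounded by
$$\frac{Ce^{-x_1\sqrt{\Omega/2}}}{1+t^2}\lesssim\frac{\varepsilon^{1+\eta}}{1+t^2}.$$
By Lemma 5, its convolution with $u$ is $O(\varepsilon^{1+\eta})$. The other two symbols and their first derivatives are $O(1/|\omega|)$. After the cutoff they are bounded in $H^1(\mathbb R)$, so their kernels are bounded in $L^1$.

Hence $\|\zeta^\sharp\|_\infty\lesssim\varepsilon^{1+\eta}$. The kernel of $\chi(\omega/\Omega)$ has an $L^1$ norm independent of $\Omega$, so every derivative of $\zeta^\sharp$ is bounded. Interpolation gives the $C^2$ estimate. ∎

### C. The sharp bound

Let $\delta_*(a)$ be the infimum of the ripples of all periodic solutions, of any period, that have $c\ge0$ and are not unstable.

***Theorem 3:*** Fix $b,r,\rho>0$ and $0\le\vartheta<1/(1+b)$. Let $g=\vartheta a$, so that $k_*\sim(1-\vartheta(1+b))a$. As $a\downarrow0$,
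$$\delta_*(a)\sim\sqrt{\frac{8rk_*}{b}}\;\Big(\log\frac1a\Big)^{-5/2}.$$
This value is attained asymptotically by stable solutions with positive time-sliced inputs, whose slice lengths depend on $a$.

*Proof: Lower bound.* It suffices to consider competitors with ripple $\delta\le\varepsilon$. By Lemma 6, $\nu^3\lesssim\varepsilon^{2.7}=o(k_*)$ and $[\zeta^\sharp]=o(\varepsilon)$. Since $\lambda\le0$ in (16),
$$(1-o(1))k_*\le\frac{2b}r[\zeta^\flat]^2.$$
Let $\Omega_1=(1+\eta)^3L^2/2$. The Bernstein–Szegő inequality [16, Sec. 5.1] states that a real trigonometric polynomial $f$ with frequencies at most $\Omega_1$ satisfies $\dot f^2+\Omega_1^2f^2\le\Omega_1^2\|f\|_\infty^2$. Since also $\langle\dot f^2\rangle\le\Omega_1^2\langle f^2\rangle$, we have $\langle\dot f^2\rangle\le\frac12\Omega_1^2\|f\|_\infty^2$.

Apply this to $\zeta^\flat$, using $\operatorname{Re}\Theta\le\sqrt{\Omega_1/2}+C$ on its spectrum:
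$$(1-o(1))k_*\le\frac{b\,\Omega_1^{5/2}}{\sqrt2\,r}\|\zeta^\flat\|_\infty^2\le\frac b{8r}(1+\eta)^{15/2}L^5\big(\delta+C\varepsilon^{1+\eta/2}\big)^2.$$
Let $a\to0$ and then $\eta\to0$.

*Upper bound.* Use (9) with
$$\omega=\frac{(1-\eta)^2L^2}2,\qquad\delta^2=(1+\eta)\frac{\sqrt2\,rk_*}{b\,\omega^{5/2}}.$$
Then $\tau\lesssim\omega^{3/4}a^{\eta/2}\to0$, so $c\to1$ uniformly by Lemma 3. Also $\nu\lesssim\varepsilon^{0.9}$ and $\frac{2b}r[\zeta]^2\sim(1+\eta)k_*$. By Lemma 4, this smooth solution is stable.

By Remark 2, a sufficiently fine zero-order hold preserves stability and changes the ripple as little as we wish. It keeps $u$ and $c_c$ positive, so the new periodic solution has $c\ge0$ by the maximum principle. Let $a\to0$ and then $\eta\to0$. ∎

## VI. Numerical Values

The constants of [5], with $l_s=12\,\mu$m, give
$$a=0.012,\qquad g=7.2\times10^{-6},\qquad b=1/3,\qquad r\approx0.255,\qquad\rho\approx1.00.$$
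Then $k_*\approx0.012>0$. This target is therefore unstable under constant soma concentration, and Proposition 1 and Corollary 1 apply. The threshold of Theorem 1 is $\delta^2\omega^{5/2}\approx0.013$, and the leading term in Theorem 3 corresponds to about $80$ nm.

These figures are evaluations of the formulas, not simulations. We have not shown that $a=0.012$ lies in the asymptotic range of Theorems 2 and 3.

## VII. Conclusion

The growth cone converts tip oscillation into a length-dependent supply of tubulin. Through this effect, a periodic soma concentration stabilizes, up to a ripple, lengths at which no common input near the steady value can hold two neurons. For weak transport and degradation, two positive doses suffice, and positivity fixes the least possible ripple. It remains open to determine that ripple at finite Péclet number, and to find how widely the parameters may vary within a population served by one schedule.
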